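\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx,fullpage}
\newcommand{\zp}{\mathbf{0}'}
\newcommand{\rs}{{\upharpoonright}}
\newcommand{\dz}{\mathbf{d}^{\zp}}
\let\ge=\geqslant
\let\le=\leqslant
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Limit complexities on finite intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
No infinite sequence has all its prefixes incompressible up to a constant
(Martin-L\"of), and the sequences that have infinitely many such prefixes are
exactly the $2$-random ones (Miller; Nies, Stephan and Terwijn). We find out how
far apart these prefixes can be, measuring lengths on the busy beaver scale.

Let $B(k)$ be the longest running time of a halting program of at most $k$ bits,
and let $f$ be a computable nondecreasing function. Require a sequence to have,
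for every $k$, an incompressible prefix whose length is between $B(k)$ and
$B(k+f(k))$. If $f(k)\ge\log\log k-O(1)$, this requirement is equivalent to
$2$-randomness. For all other computable nondecreasing $f$ no sequence satisfies
it.

The same threshold appears in two other results discussed by Bienvenu, Muchnik,
Shen and Vereshchagin~\cite{bmsv}. In the formula
$\limsup_n K(x|n)=K^{\zp}(x)+O(1)$ for prefix complexity, and in Conidis' theorem
on limits of effectively open sets, ``all large $n$'' can be replaced by ``all $n$
between $B(k)$ and $B(k+\log\log k+O(1))$, for some $k$''. Among computable
nondecreasing functions, $\log\log k$ is optimal here up to an additive constant.

Plain complexity behaves differently. No family of disjoint finite intervals can
replace the limit in the formula $\limsup_n C(x|n)=C^{\zp}(x)+O(1)$. With the
intervals above, the error for strings of complexity $j$ is at most
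$\log\log j+O(1)$, and it is $(1-o(1))\log\log j$ infinitely often.
\end{abstract}

%=========================================
\section{Incompressible prefixes}
%=========================================

We write $C$ and $K$ for plain and prefix complexity, and add the superscript
$\zp$ when the halting problem is used as an oracle; the standard facts we need
can be found in~\cite{suv}. Logarithms are binary. The $n$-bit prefix of an
infinite binary sequence $\omega$ is $\omega\rs n$, and the \emph{deficiency} of a
string $x$ is $d(x)=|x|-C(x)$. Among the non-negative lower $\zp$-semicomputable
functions on the Cantor space that are integrable with respect to the uniform
measure $\mu$, one is maximal up to a constant factor. Its logarithm is denoted
by $\dz(\omega)$. A sequence is $2$-\emph{random} (Martin-L\"of random relative
to~$\zp$) if and only if $\dz(\omega)$ is finite.

Martin-L\"of~\cite{ml} proved that $\sup_n d(\omega\rs n)=\infty$ for all
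$\omega$. Miller~\cite{miller} and Nies, Stephan and Terwijn~\cite{nst} proved
that the lower limit of the same quantities is finite exactly for $2$-random
sequences. More precisely (Miller~\cite{miller}; see Bauwens~\cite{bauwens} for a
short proof),
\begin{equation}\label{eq:miller}
  \liminf_{n\to\infty} d(\omega\rs n)=\dz(\omega)+O(1).
\end{equation}
So the deficiency of the prefixes of a $2$-random sequence keeps leaving a bounded
range and returning to it. Martin-L\"of~\cite{ml} and, for prefix complexity,
Miller and Yu~\cite{miller-yu} studied the amplitude of complexity oscillations.
Our question is how long they last. Formula~\eqref{eq:miller} gives no bound for
this, and we are not aware of earlier matching bounds.

No computable function is big enough for the answer, so we need another scale. Fix
a machine that computes the optimal decompressor used in the definition of~$C$.
Let $B(k)$ be its maximal running time on the halting programs of length at most
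$k$ (zero if there are none). Two well-known properties of this \emph{busy beaver}
function will be used:
\begin{itemize}
\item[(B1)] if $C(n)\le k$, then $n\le B(k+O(1))$;
\item[(B2)] the values $B(0),\ldots,B(k)$ can be computed from a string of length
$k+1$, namely, the number of halting programs of length at most $k$.
\end{itemize}
Together they imply that $B(k+c)>B(k)$ for some $c$ and all $k$. A change of the
machine shifts the argument of $B$ by $O(1)$. For $k\ge2$ and $s\ge0$ consider the
\emph{window}
$$
  W(k,s)=\{n\in\mathbb{N}\mid B(k)\le n\le B(k+s)\}.
$$
Throughout the paper $f$ is a computable nondecreasing function with natural
values, and $W_k$ stands for $W(k,f(k))$. We call $f$ \emph{large} if
$f(k)\ge\log\log k-O(1)$, and \emph{small} otherwise. In statements about $f$ the
hidden constants may depend on~$f$.

\begin{theorem}\label{th:main}
Let $f$ be computable and nondecreasing.

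\textup{(a)} If $f$ is large, then for all $\omega$
$$
  \sup_k\ \min_{n\in W_k} d(\omega\rs n)=\dz(\omega)+O(1).
$$
In particular, the left-hand side is finite if and only if $\omega$ is $2$-random.

\textup{(b)} If $f$ is small, the left-hand side is infinite for all $\omega$.
Moreover, for every $\omega$ and $c$ there is a $k$ such that $d(y)>c$ for all
strings $y$ that extend $\omega\rs B(k)$ and have length in $W_k$.
\end{theorem}

The last sentence concerns the definition of randomness that goes back to
Kolmogorov (see~\cite[Section~4]{bmsv}): every prefix of $\omega$ should have an
extension, not necessarily a prefix of $\omega$, with deficiency at most~$c$. This
is again equivalent to $2$-randomness~\cite{miller}. Suppose we also ask that the
extension of $\omega\rs B(k)$ have length at most $B(k+f(k))$. By
Theorem~\ref{th:main}, nothing changes if $f$ is large, and no sequence remains
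random if $f$ is small.

We can also fix a sequence and look at the longest gap up to a given point.

\begin{theorem}\label{th:gaps}
There is a constant $c_0$ with the following property. Let $\omega$ be $2$-random
and let $c\ge\dz(\omega)+c_0$. Let $G(k)$ be the least $s$ such that
$d(\omega\rs n)\le c$ for some $n\in W(k,s)$. Then for all sufficiently large~$N$
$$
  \log\log N-\log\log\log\log N-O(1)\ \le\ \max_{k\le N}G(k)\ \le\ \log\log N .
$$
\end{theorem}

The lower bounds in both theorems are proved in Section~\ref{sec:short}, and the
upper bounds in Section~\ref{sec:fatou}.

%=========================================
\section{Windows that are too short}\label{sec:short}
%=========================================

The lower bounds come from a computable sequence of small sets such that
\emph{every} string of a given length stays in these sets during an entire window.

\begin{lemma}\label{lem:cover}
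There is a constant $e$ with the following property. Let $\ell$ and $s$ be natural
numbers such that $q=\lfloor \ell/2^{s+e+1}\rfloor$ is positive. Then there are
sets $S_n\subset\{0,1\}^\ell$, computable from $n,\ell,s$, such that
\begin{itemize}
\item each $S_n$ has at most $2^{\ell-q+1}$ elements;
\item for every $x\in\{0,1\}^\ell$ there is a $k\in[2^\ell,2^{\ell+1})$ such that
$x\in S_n$ for all $n\in W(k,s)$.
\end{itemize}
\end{lemma}

\begin{proof}
We will several times need $e$ to be large enough; none of these requirements
depends on $\ell$ or $s$. Let $r=2^{s+e}$, so that $2qr\le\ell$. The odd multiples
of $r$ in $[2^\ell,2^{\ell+1})$ are called \emph{levels}. Since $2r\le2^r$, there
are $2^\ell/(2r)\ge2^{qr}$ levels.

For a level $k$, let $H_k(n)$ be the number of programs of length at most $k+s$
that halt in fewer than $n$ steps, and let $\rho_k(n)\in\{0,\ldots,r-1\}$ be its
remainder modulo $r$. For each $n$ we place half-open intervals $J_k(n)$, one for
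each level, end to end on the real line. We start at $0$, go in the order of
increasing $k$, and give $J_k(n)$ the length $2^{-q\rho_k(n)}$. The leftmost
$2^{-q}$-fraction of an interval is called its \emph{head}. Let $S_n$ consist of
the $\ell$-bit strings $x$ such that the binary fraction $0.x$ lies in the head of
some~$J_k(n)$.

The intervals that start in $[0,1)$ have total length at most $2$, so their heads
have total length at most $2^{-q+1}$. All endpoints of heads are multiples of
$2^{-qr}$, and hence of $2^{-\ell}$. This gives the bound for the size of $S_n$.

Denote the limit values of $H_k(n)$, $\rho_k(n)$, $J_k(n)$ by $H_k$, $\rho_k$,
$J_k$. There are at least $2^{qr}$ intervals $J_k$, each of length at least
$2^{-qr}$, so they cover $[0,1)$. It is therefore enough to prove that
\begin{quote}
\emph{for every level $k$ and every $n\in W(k,s)$, the head of $J_k(n)$ contains
$J_k$.}
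\end{quote}

First we compare the left endpoints. If $k'<k$ is a level, then
$k'+s\le k-2r+s\le k-e$. For large $e$ this gives $B(k'+s)<B(k)\le n$, so
$H_{k'}(n)=H_{k'}$. Thus $J_k(n)$ and $J_k$ start at the same point.

Now we compare the lengths. Write $H_k=rQ+\rho_k$, and let $n_0$ be the least
number such that $H_k(n_0)\ge rQ$. Since $H_k<2^{k+s+1}$, the quotient $Q$ can be
written with exactly $k+1-e$ bits. This string and $e$ determine $n_0$: the length
of the string gives $k$, the largest power of two dividing $k$ is $r$, and $r$
gives $s$. Hence $C(n_0)\le k-e+O(\log e)$, and for large $e$ property (B1) gives
$n_0\le B(k)\le n$. On the other hand, $n\le B(k+s)$, so the slowest halting
program of length at most $k+s$ is not counted in $H_k(n)$. (Such a program exists
if $e$ is large.) We conclude that
$$
  rQ\le H_k(n)<rQ+\rho_k ,
$$
that is, $\rho_k(n)\le\rho_k-1$. So $J_k(n)$ is at least $2^q$ times as long as
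$J_k$, as required.
\end{proof}

Catching all sequences with intervals placed end to end is Martin-L\"of's
idea~\cite{ml}. In our construction the lengths change with time, and this is
where the double logarithm comes from. An interval must be able to shrink about
$2^s$ times in a row, so its final length may be doubly exponentially small in
$s$, and we need doubly exponentially many levels.

Let $y=xz$ be a string of length $n$ with $x\in S_n$. It can be described by a
shortest prefix-free code for $(\ell,s)$, followed by the $(\ell-q+1)$-bit index
of $x$ in $S_n$, followed by $z$. The decoder does not need to be told $n$, since
$n=\ell+|z|$. Therefore
\begin{equation}\label{eq:compress}
  d(y)\ge q-K(\ell,s)-O(1).
\end{equation}
Taking $e$ large, we may assume that $B(2^\ell)\ge\ell$ whenever the lemma
applies. Then for every $\omega$ the lemma, used for $x=\omega\rs\ell$, gives a
$k<2^{\ell+1}$ such that \eqref{eq:compress} holds for all extensions $y$ of
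$\omega\rs B(k)$ with length in $W(k,s)$.

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(b)}]
Since $f$ is small, the ratio $(\log k)/2^{f(k)}$ is unbounded. For
$2^{\ell+1}\le k<2^{\ell+2}$ we have $f(2^{\ell+1})\le f(k)$ and $\ell>\log k-2$,
so $\ell/2^{f(2^{\ell+1})}$ is unbounded too. Hence for every $i\ge1$ we can find,
by exhaustive search, an $\ell_i$ such that the lemma with $\ell=\ell_i$ and
$s=s_i=f(2^{\ell_i+1})+i$ has parameter $q=q_i\ge i$. Thus
\begin{equation}\label{eq:param}
  q_i\ge i,\qquad K(\ell_i,s_i)\le 2\log i+O(1),\qquad
  s_i\ge f(k)+i\ \text{ for all } k<2^{\ell_i+1}.
\end{equation}
For these parameters $W(k,s_i)$ contains $W_k$, and the right-hand side
of~\eqref{eq:compress} tends to infinity with~$i$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:gaps}]
Let $\ell=2^m$ be the largest power of two such that $2^{\ell+1}\le N$; then
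$m=\log\log N-O(1)$. Let $D=\lceil\log\log m\rceil+c_1$ and $s=m-D-e-1$, so that
$q=2^D\ge2^{c_1}\log m$. For large $N$ we have $0\le s\le m$, and therefore
$K(\ell,s)=O(\log m)$ with a constant independent of $c_1$. For a suitable
constant $c_1$ and all large $N$, the right-hand side of~\eqref{eq:compress}
exceeds $c$. So $G(k)>s$ for some $k\le N$.
\end{proof}

%=========================================
\section{Busy beavers and $\Omega$}\label{sec:omega}
%=========================================

For the upper bounds we measure intervals in a different way. Fix a computable
series of positive rationals $\lambda_0\ge\lambda_1\ge\ldots$ whose sum $\Omega<1$
is Martin-L\"of random. (Take a series for Chaitin's number and split its terms to
make them nonincreasing; see~\cite{bs}.) Let
$\Omega_n=\lambda_0+\ldots+\lambda_{n-1}$ and $\lambda(A)=\sum_{n\in A}\lambda_n$.
The \emph{weight} of a finite nonempty interval $I=[a,b]$ of integers is
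$$
  w(I)=\frac{\lambda(I)}{\Omega-\Omega_a},
$$
the fraction of the remaining distance to $\Omega$ that is covered during~$I$. It
increases with~$b$.

It is known that the modulus of convergence of such a series agrees with $B$ up to
a logarithmic shift of the argument, and that logarithmic shifts do occur
(Andreev~\cite{andreev}; see also~\cite{bs}). This comparison gives weight at
least $1/2$ to the windows $W(k,O(\log k))$. In fact exponentially smaller values
of $s$ are enough.

\begin{lemma}\label{lem:weight}
\textup{(a)} If $f$ is large, then $\inf_k w(W_k)>0$.

\textup{(b)} For every $\eta>0$ there is a $c$ such that $w(W(k,s))>1-\eta$
whenever $s\ge\log\log k+c$.
\end{lemma}

\begin{proof}
Let $a=B(k)$ and $\tau=\Omega-\Omega_a$. The number $\tau$ is irrational; let $h$
be the integer such that $2^{-h-1}<\tau<2^{-h}$. We start by recalling why
$|h-k|=O(\log k)$. From the first $j$ bits of $\Omega$ one can compute an $n$ with
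$\Omega-\Omega_n<2^{-j}$, so (B1) gives $h\ge k-O(1)$. In the other direction,
$a$, $h$ and one more bit determine the first $h$ bits of $\Omega$. Since $\Omega$
is random, (B2) gives
$$
  h\le K(a)+K(h)+O(1)\le k+O(\log k)+2\log (h+1),
$$
and so $h\le k+O(\log k)$. Thus only $\log\log k+O(1)$ bits are needed to specify
$h$ when $k$ is known.

(a) Here we specify $h$ approximately. Fix an integer $E\ge2$ and assume that
$\log k\ge2^E$. Let $h'$ be the least integer greater than $h$ that is congruent
to $k$ modulo $2^E$. Since $\tau>2^{-h'}$, there is a least $b\ge a$ such that
$\lambda([a,b])\ge2^{-h'}$, and
$$
  w([a,b])\ge2^{h-h'}\ge2^{-2^E}.
$$
Given $k$ and $E$, there are $O(2^{-E}\log k)$ candidates for $h'$. We describe
$b$ by a prefix-free code for $E$, followed by the string from (B2) and by the
index of $h'$, written with exactly $\lceil\log\log k\rceil-E+c_2$ bits for a
suitable absolute constant $c_2$. For a given $E$ the total length is a strictly
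increasing function of $k$, so the decoder can find $k$ and separate the parts.
By (B1),
$$
  b\le B\bigl(k+\lceil\log\log k\rceil-E+O(\log E)\bigr).
$$
As $f$ is large, we can choose $E$ so that the argument on the right is at most
$k+f(k)$ for all $k$. Then $w(W_k)\ge2^{-2^E}$ for all $k$ with $\log k\ge2^E$.
The finitely many other windows have positive weights.

(b) Take $j\ge1$ with $2^{-j}\le\eta$ and let $z=\lfloor2^{h+j+1}\tau\rfloor$, so
that $z<2^{j+1}$. There is a least $b\ge a$ such that
$\lambda([a,b])\ge z2^{-h-j-1}$. Then
$\tau-\lambda([a,b])<2^{-h-j-1}<2^{-j}\tau$, that is, $w([a,b])>1-\eta$. We
describe $b$ by a prefix-free code for $(j,z)$, the string from (B2), and the
index of $h$. As before, $b\le B(k+\lceil\log\log k\rceil+O(j))$.
\end{proof}

To use the randomness of $\Omega$ further, we let the limit point vary. For a real
$t$ and $I=[a,b]$, let
$$
  w_t(I)=\frac{\lambda(I)}{t-\Omega_a}\quad\text{if } t>\Omega_{b+1},
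  \qquad w_t(I)=0\quad\text{otherwise}.
$$
This function of $t$ is lower semicomputable uniformly in $I$, and
$w_\Omega(I)=w(I)$.

For $A\subset\mathbb{N}$, the union of the intervals $[\Omega_n,\Omega_{n+1})$
over $n\in A$ splits into maximal intervals $[\alpha,\beta)$. We call them the
\emph{runs} of $A$; their total length is $\lambda(A)$. Assume that
$I=[a,b]\subset A$ and $w_t(I)>0$. Then the run $[\alpha,\beta)$ that contains
$[\Omega_a,\Omega_{b+1})$ satisfies
\begin{equation}\label{eq:run}
  t>\alpha\qquad\text{and}\qquad
  w_t(I)\le\min\Bigl(1,\frac{\beta-\alpha}{t-\alpha}\Bigr).
\end{equation}
This is clear for $t\le\beta$. For $t>\beta$ we have
$w_t(I)\le(\beta-\Omega_a)/(t-\Omega_a)$, and this fraction can only grow when
$\Omega_a$ is replaced by $\alpha\le\Omega_a$.

%=========================================
\section{Fatou's lemma on finite intervals}\label{sec:fatou}
%=========================================

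The effective Fatou's lemma of~\cite{bmsv} bounds $\liminf_n g_n$, for uniformly
lower semicomputable functions $g_n\ge0$ with bounded integrals, by an integrable
lower $\zp$-semicomputable function. In Bauwens' argument
(see~\cite{bmsv,bauwens}) this function is a supremum of minima of $g_n$ over
finite intervals, which are chosen one after another depending on the $g_n$. We
show that one can take all intervals at once, with a penalty for small weight.

Let $X$ be either the Cantor space with the uniform measure or the set of strings
with the counting measure.

\begin{theorem}\label{th:fatou}
Let $g_n\colon X\to[0,\infty)$ be uniformly lower semicomputable functions such
that $\sum_n\lambda_n\int g_n<\infty$. Then the function
$$
  \varphi(x)=\sup_I\ w(I)^2\min_{n\in I}g_n(x),
$$
where $I$ ranges over all finite nonempty intervals, is lower
$\zp$-semicomputable and integrable.
\end{theorem}

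The idea of using $\Omega$ to find incompressible prefixes is due to
Miller~\cite{miller-wlk}. The closest earlier statements are Lemmas~5 and~8 of
Bauwens~\cite{bauwens}, which compare the tails of a series of tests with the
tails of the a priori probability. In particular, one can extract from them that a
$2$-random sequence has an incompressible prefix in every interval of weight at
least $1/2$. We give a direct argument, which will be adapted in the last two
sections.

\begin{proof}
Define $\varphi_t$ in the same way as $\varphi$, with $w_t$ in place of $w$. The
function $(t,x)\mapsto\varphi_t(x)$ is lower semicomputable. Since $\Omega$ is
$\zp$-computable, $\varphi=\varphi_\Omega$ is lower $\zp$-semicomputable.

Fix $x$, and for $y\ge0$ let $A_y=\{n\mid g_n(x)>y\}$. An interval $I$ is
contained in $A_y$ exactly when $y<\min_{n\in I}g_n(x)$, so
$$
  \varphi_t(x)\le\int_0^\infty\sup_{I\subset A_y}w_t(I)^2\,dy
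$$
(the empty supremum is zero). The square of the bound in~\eqref{eq:run} has
integral $2(\beta-\alpha)$ over $t>\alpha$. Summing over the runs of $A_y$, we get
$$
  \int_{\mathbb{R}}\varphi_t(x)\,dt\le2\int_0^\infty\lambda(A_y)\,dy
  =2\sum_n\lambda_n g_n(x).
$$
By Fubini's theorem, the lower semicomputable function
$\Phi(t)=\int_X\varphi_t$ has a finite integral over~$\mathbb{R}$. Such a function
is finite at every Martin-L\"of random point. So
$\int_X\varphi=\Phi(\Omega)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(a)}]
The inequality $\ge$ follows from~\eqref{eq:miller}, since the windows move to
infinity. For the other one, let $g_n(\omega)=2^{d(\omega\rs n)}$. There are at
most $2^j$ strings of complexity $j$, and each has length at least $j-c$ for some
constant $c$. As $\lambda_n$ is nonincreasing,
$$
  \sum_n\lambda_n\int g_n\,d\mu=\sum_x\lambda_{|x|}2^{-C(x)}
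  \le\sum_j\lambda_{\max(j-c,0)}<\infty .
$$
By Theorem~\ref{th:fatou}, the function $\varphi$ is $O(2^{\dz})$. This means that
for all $\omega$ and $I$
\begin{equation}\label{eq:depth}
  \min_{n\in I}d(\omega\rs n)\le\dz(\omega)+2\log\frac1{w(I)}+O(1).
\end{equation}
It remains to take $I=W_k$ and apply Lemma~\ref{lem:weight}(a).
\end{proof}

The upper bound in Theorem~\ref{th:gaps} is the special case
$f(k)=\lfloor\log\log k\rfloor$.

\medskip
\textbf{Remarks}. 1. Lemma~\ref{lem:weight}(a) is optimal: if $f$ is small, then
$\inf_k w(W_k)=0$. Otherwise \eqref{eq:depth} would contradict
Theorem~\ref{th:main}(b).

2. Theorem~\ref{th:main} also holds for the prefix deficiency $|x|+K(|x|)-K(x)$ in
place of $d(x)$. The analogue of~\eqref{eq:miller} is~\cite[Theorem~6]{bauwens}.
To get~\eqref{eq:depth}, apply Theorem~\ref{th:fatou} to
$g_n(\omega)=2^{n-K(\omega\rs n)}/\lambda_n$ and note that
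$\lambda_n=O(2^{-K(n)})$. To get~\eqref{eq:compress}, put a shortest prefix-free
code for $n$ in front of the description of~$y$.

%=========================================
\section{Prefix complexity}
%=========================================

Bienvenu et al.~\cite[Theorem~3]{bmsv} proved that
$\limsup_n K(x|n)=K^{\zp}(x)+O(1)$. Downey, Liu, Ng and Turetsky~\cite{dlnt}
looked at where this limit is attained, and showed that $n$ may be restricted to
any infinite semi-low set. These are statements about a fixed $x$ and large $n$.
For large $f$ we show that the value $K^{\zp}(x)-O(1)$ is reached in \emph{every}
window, with one constant for all strings and all windows.

\begin{theorem}\label{th:prefix}
Let $f$ be computable and nondecreasing. The equality
$$
  \min_k\ \max_{n\in W_k}K(x|n)=K^{\zp}(x)+O(1)
$$
holds for all $x$ if and only if $f$ is large.
\end{theorem}

\begin{proof}
The left-hand side is at most $\limsup_n K(x|n)$, so the inequality $\le$ is true
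for every~$f$.

Apply Theorem~\ref{th:fatou} to the functions $g_n(x)=2^{-K(x|n)}$ on strings. A
lower $\zp$-semicomputable function with a finite sum is $O(2^{-K^{\zp}(x)})$.
Hence for all $x$ and~$I$
$$
  \max_{n\in I}K(x|n)\ge K^{\zp}(x)-2\log\frac1{w(I)}-O(1),
$$
and for large $f$ we conclude by Lemma~\ref{lem:weight}(a).

If $f$ is small, use Lemma~\ref{lem:cover} with the parameters~\eqref{eq:param}.
Take a string $x$ of length $\ell_i$ with $K^{\zp}(x)\ge\ell_i$. For some $k$ it
belongs to $S_n$ for all $n\in W_k$. For these $n$ it can be described by
$(\ell_i,s_i)$ and its index in $S_n$, so $K(x|n)\le\ell_i-i+2\log i+O(1)$. The
difference between the two sides is therefore unbounded.
\end{proof}

%=========================================
\section{Open sets}
%=========================================

Let $U_n$ be uniformly effectively open subsets of the Cantor space, each of
measure at most $\varepsilon$. Conidis~\cite{conidis} proved that for every
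$\varepsilon'>\varepsilon$ the set $\liminf_n U_n$ has a $\zp$-effectively open
cover of measure at most $\varepsilon'$. For every $f$ the set
$$
  V(f)=\bigcup_k\ \bigcap_{n\in W(k,f(k))}U_n
$$
is $\zp$-effectively open and contains $\liminf_n U_n$. So we may ask when this
explicit set is a cover of the required measure.

\begin{theorem}\label{th:open}
Let $0<\varepsilon<\varepsilon'$ be rational numbers.

\textup{(a)} For every sequence of uniformly effectively open sets $U_n$ of
measure at most $\varepsilon$ there is a $c$ such that $\mu(V(f))\le\varepsilon'$
for $f(k)=\lceil\log\log k\rceil+c$.

\textup{(b)} For every small computable nondecreasing $f$ there is a sequence of
uniformly effectively open sets $U_n$ of measure at most $\varepsilon$ such that
$V(f+c)$ is the entire Cantor space for all $c\in\mathbb{N}$.
\end{theorem}

\begin{proof}
We start with (b). Let $S^i_n$ be the sets of Lemma~\ref{lem:cover} for the
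parameters~\eqref{eq:param}. Let $U_n$ consist of the sequences that have a prefix
in $S^i_n$ for some $i\ge i_0$. Its measure is at most
$\sum_{i\ge i_0}2^{-i+1}$, which is less than $\varepsilon$ for a suitable $i_0$.
Any $i\ge\max(i_0,c)$ shows that $V(f+c)$ contains all sequences.

For (a) we cannot use Theorem~\ref{th:fatou}, since it loses a constant factor.
Take a rational $\eta\in(0,1/2]$. For a real $t$, let $V_t$ be the union of the
sets $\bigcap_{n\in I}U_n$ over all $I$ with $w_t(I)>1-\eta$. Let $U(t)=U_n$ for
$t\in[\Omega_n,\Omega_{n+1})$, and let $U(t)$ be empty for $t\notin[0,\Omega)$.

Fix $\omega$, and suppose that $\omega\in V_t\setminus U(t)$. By~\eqref{eq:run},
some run $[\alpha,\beta)$ of the set $\{n\mid\omega\in U_n\}$ satisfies
$\alpha<t<\alpha+(\beta-\alpha)/(1-\eta)$. Moreover, $t\ge\beta$ because
$\omega\notin U(t)$. The runs have total length less than $1$, so the set of such
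$t$ has measure at most $\eta/(1-\eta)\le2\eta$. By Fubini's theorem,
$$
  \int_{\mathbb{R}}\mu\bigl(V_t\setminus U(t)\bigr)\,dt\le2\eta .
$$
Since $\mu(U(t))\le\varepsilon$, the set $\{t\mid\mu(V_t)>\varepsilon'\}$ has
measure at most $2\eta/(\varepsilon'-\varepsilon)$. It is effectively open
uniformly in $\eta$, so for some $\eta$ it does not contain the random point
$\Omega$. For this $\eta$ we have $\mu(V_\Omega)\le\varepsilon'$, and
Lemma~\ref{lem:weight}(b) gives a $c$ for which $V(f)\subset V_\Omega$.
\end{proof}

%=========================================
\section{Plain complexity}
%=========================================

The prototype of the limit formulas in~\cite{bmsv} is Vereshchagin's
theorem~\cite{ver}: $\limsup_n C(x|n)=C^{\zp}(x)+O(1)$. It has the simplest proof
among them, and yet the analogue of Theorem~\ref{th:prefix} for it is false,
however long the intervals are.

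\begin{theorem}\label{th:plain}
\textup{(a)} For every infinite sequence of pairwise disjoint nonempty finite sets
$I_1,I_2,\ldots\subset\mathbb{N}$, the difference
$C^{\zp}(x)-\min_k\max_{n\in I_k}C(x|n)$ is unbounded from above.

\textup{(b)} Let $f(k)=\lceil\log\log k\rceil+c$, where $c$ is a sufficiently
large constant. If $j\ge2$ and $C(x|n)<j$ for all $n$ in some window $W_k$, then
$$
  C^{\zp}(x)\le j+\log\log j+O(1).
$$
For infinitely many $j$, some $x$ that satisfies this assumption has
$C^{\zp}(x)\ge j+(1-o(1))\log\log j$.
\end{theorem}

\begin{proof}
The lower bounds use the information carried by the length of a plain
description. Suppose that a fixed algorithm, given $j$, produces a list of $R$
disjoint nonempty finite sets of integers. Consider the $R2^j$ pairs $x=(i,p)$,
where $1\le i\le R$ and $p\in\{0,1\}^j$. If $n$ belongs to the $i$th set, then
$C(x|n)\le j+O(1)$: from $p$ we get $j$, then the list, and then $i$. On the other
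hand, one of these pairs has $C^{\zp}(x)\ge j+\log R-1$.

For (a), let $j$ be a code of the list $I_1,\ldots,I_R$, where $R$ is arbitrarily
large. For the last claim of (b), let $j$ be the number whose binary notation is
$1$ followed by the $(m+1)$-bit string that determines $B(0),\ldots,B(m)$
according to (B2). Then $\log j=m+O(1)$. Taking values of $k\le m-f(m)$ that are
$f(m)+O(1)$ apart, we compute from $j$ a list of $R=\Theta(m/\log\log m)$ disjoint
windows $W_k$. Here $\log R=(1-o(1))\log\log j$, and it remains to increase $j$ by
a constant.

Now we prove the upper bound. By Lemma~\ref{lem:weight}(b) we may assume that
$w(W_k)>1/2$ for all~$k$. Fix $j\ge2$. For a real $t$, let $P_t$ be the set of
strings $x$ such that $C(x|n)<j$ for all $n$ in some interval $I$ with
$w_t(I)>1/2$. We need to bound the size of $P_\Omega$. Let
$$
  L=8\lceil\log j\rceil+2,\qquad T=\{t\mid \#P_t>L\,2^j\}.
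$$
The set $T$ is effectively open uniformly in $j$. We claim that its Lebesgue
measure $|T|$ is at most $j^{-2}$. This is proved by a standard duality argument
with the maximal function, as in Fefferman and Stein~\cite{fs}.

Consider the runs of the sets $\{n\mid C(x|n)<j\}$, for all strings $x$ and with
multiplicities. They lie in $[0,1]$, and every point belongs to fewer than $2^j$
of them. For a run $Z=[\alpha,\beta)$ let $Z^+=(\alpha,2\beta-\alpha)$.
By~\eqref{eq:run}, if $x\in P_t$, then $t\in Z^+$ for one of the runs that
correspond to $x$. Hence $T\subset(0,2)$ and
$$
  L\,2^j|T|\le\sum_Z|T\cap Z^+| .
$$
Let $M(u)$ be the supremum of $|T\cap J|/|J|$ over all bounded open intervals $J$
that contain~$u$. For $u$ in the interior of $Z$ we have
$|T\cap Z^+|\le2|Z|M(u)$, so $|T\cap Z^+|\le2\int_Z M$. Summing over the runs and
dividing by $2^j$, we get
$$
  L|T|\le2\int_0^1M(u)\,du .
$$
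The Hardy--Littlewood inequality says that $|\{u\mid M(u)>y\}|\le2|T|/y$ for all
$y>0$. Since $M\le1$, it follows that
$$
  \int_0^1M(u)\,du\le j^{-2}+\int_{j^{-2}}^1\frac{2|T|}{y}\,dy=j^{-2}+4|T|\ln j .
$$
Thus $(L-8\ln j)|T|\le2j^{-2}$. As $L-8\ln j\ge2$, the claim is proved.

The series $\sum j^{-2}$ converges, so by Solovay's criterion the random real
$\Omega$ belongs to $T$ for only finitely many $j$. Hence there is a $j_0$ such
that for $j\ge j_0$ the set $P_\Omega$ has at most $L\,2^j$ elements. This set is
$\zp$-enumerable given $j$. We describe each of its elements by its number in the
enumeration, written with exactly $j+\lceil\log L\rceil=j+\log\log j+O(1)$ bits.
This length is strictly increasing in $j$, so it determines $j$. Finally, for
$j<j_0$ we use the bound for~$j_0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{andreev}
M.~Andreev, Busy beavers and Kolmogorov complexity, arXiv:1703.05170.

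\bibitem{bauwens}
B.~Bauwens, Prefix and plain Kolmogorov complexity characterizations of
2-randomness: simple proofs, arXiv:1310.5230.

\bibitem{bmsv}
L.~Bienvenu, An.~Muchnik, A.~Shen, N.~Vereshchagin, Limit complexities revisited
[once more], arXiv:1204.0201.

\bibitem{bs}
L.~Bienvenu, A.~Shen, Random semicomputable reals revisited, arXiv:1110.5028.

\bibitem{conidis}
C.~Conidis, Effectively approximating measurable sets by open sets,
\emph{Theoretical Computer Science}, 428 (2012), 36--46.

\bibitem{dlnt}
R.~Downey, L.~Liu, K.\,M.~Ng, D.~Turetsky, Limit complexities, minimal
descriptions, and $n$-randomness, arXiv:2208.02982.

\bibitem{fs}
C.~Fefferman, E.\,M.~Stein, Some maximal inequalities, \emph{American Journal of
Mathematics}, 93 (1971), 107--115.

\bibitem{ml}
P.~Martin-L\"of, Complexity oscillations in infinite binary sequences,
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 19 (1971), 225--230.

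\bibitem{miller}
J.\,S.~Miller, Every 2-random real is Kolmogorov random, \emph{Journal of Symbolic
Logic}, 69 (2004), 907--913.

\bibitem{miller-wlk}
J.\,S.~Miller, The $K$-degrees, low for $K$ degrees, and weakly low for $K$ sets,
\emph{Notre Dame Journal of Formal Logic}, 50 (2009), 381--391.

\bibitem{miller-yu}
J.\,S.~Miller, L.~Yu, Oscillation in the initial segment complexity of random
reals, \emph{Advances in Mathematics}, 226 (2011), 4816--4840.

\bibitem{nst}
A.~Nies, F.~Stephan, S.~Terwijn, Randomness, relativization and Turing degrees,
\emph{Journal of Symbolic Logic}, 70 (2005), 515--535.

\bibitem{suv}
A.~Shen, V.\,A.~Uspensky, N.~Vereshchagin, \emph{Kolmogorov Complexity and
Algorithmic Randomness}, American Mathematical Society, 2017.

\bibitem{ver}
N.~Vereshchagin, Kolmogorov complexity conditional to large integers,
\emph{Theoretical Computer Science}, 271 (2002), 59--67.

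\end{thebibliography}

\end{document}
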